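\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hb}{\widehat b}
\newcommand{\hC}{\widehat C}
\newcommand{\mR}{\mathcal{R}}

\title{A Short Convergence Proof for the Deep Kronecker Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Feng and Yang's theorem that spectrally initialized alternating minimization for a rank-one Deep Kronecker Network converges geometrically, up to an error of order $\sqrt{n^{-1}\log n}$. It uses one normal equation, one induction, a Pythagorean argument for the initialization, and a union bound over finitely many coordinates of the noise. The same lemmas recover the explicit constants of the original analysis. As in the original statement, the restricted isometry constant is assumed to be small enough. We give an explicit threshold, and show by example that it has to depend on the factor sizes.
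\end{abstract}

\section{Introduction}

Regression on medical images involves far more voxels than subjects. The Deep Kronecker Network (DKN) of \citet{FY} meets this difficulty by building the coefficient tensor from Kronecker products of $L$ small factors, which are fitted one at a time. After reshaping, this is the tensor regression of \citet{ZLZ}. The main theorem of \citet[Theorem~3]{FY} states that, for a single product and under a restricted isometry property (RIP), the fitted tensor approaches the truth geometrically until it reaches the statistical error.

For two factors the problem is rank-one matrix sensing. \citet{JNS} analysed it as a perturbed power method, and \citet{LWB} allowed noise and sparsity. In the noiseless case, \citet[\S5]{LS} read the one-step estimate directly off the normal equation. For more factors, \citet{HINW} study alternating least squares for a fully observed tensor, and \citet{XH} study tensor regression by Riemannian methods. The only proof of the DKN theorem that we know is the original one, which extends the power method argument. It takes seven lemmas and two intermediate theorems. Each update is split into four error terms, two inductions over the layers keep the iterates near the truth, and a third computes an $L\times L$ array of propagation coefficients. The noise enters through a supremum over all values of the frozen factors.

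In this paper we shorten the argument in three places. i) Each update is compared with the orthogonal projection of the truth onto the subspace being searched. The free factor of that projection has exactly the right direction, so the leading term of the original decomposition disappears. ii) The updates are treated as one sequence, in which each term depends only on the preceding $L-1$. A single induction then gives both confinement and contraction. iii) The noise is measured at the true factors, and the remainder is absorbed into the contraction. No uniform concentration inequality is needed.

The ingredients have precedents. Step i) is the identity used by \citet{LS}, with noise and more factors. The splitting in iii) is familiar from tensor denoising; see \citet{ZX}. For the initialization we use the usual argument for one step of hard thresholding \citep{BD}. Our contribution is to reduce the whole theorem to these steps, with no loss in its constants. Beyond elementary linear algebra, we use only the Eckart--Young theorem and the sub-Gaussian tail bound. The complete proof of the main theorem is in \S\ref{sec:lemmas} and \S\ref{sec:main}.

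\section{DKN and its computation}

Let $L\ge2$, let $m_l$ be the number of entries of the $l$th Kronecker factor, and put $m=\max_l m_l$. A permutation of entries identifies the space of images with $\R^{m_L}\otimes\cdots\otimes\R^{m_1}$, and Kronecker products with tensors $z_L\otimes\cdots\otimes z_1$ \citep{BW}. We call the latter \emph{products}. All norms are Euclidean. The model is
\begin{equation}\label{model}
y_i=\ip{X_i}{C}+\varepsilon_i\quad(i=1,\dots,n),\qquad C=\lambda\, b_L\otimes\cdots\otimes b_1,
\end{equation}
with fixed images $X_i$, unit vectors $b_l$ and $\lambda=\|C\|>0$. Write $b_{(:l)}=b_L\otimes\cdots\otimes b_l$ and $b_{(l:)}=b_l\otimes\cdots\otimes b_1$, an empty product being $1$. For $2\le l\le L$, the \emph{unfolding} $\mR_l(T)$ is the tensor $T$ arranged as a matrix, with rows indexed by modes $L,\dots,l$ and columns by the other modes.

Let $\dist(u,v)$ be the sine of the angle between $u$ and $v\neq0$, with $\dist(0,v)=1$. Thus $\|v\|\dist(u,v)=\min_a\|v-au\|$. Cosines multiply under tensor products, so
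\begin{equation}\label{sines}
\dist^2\Big(\bigotimes_j u_j,\bigotimes_j v_j\Big)=1-\prod_j\{1-\dist^2(u_j,v_j)\}\le\sum_j\dist^2(u_j,v_j).
\end{equation}

The algorithm of \citet{FY} starts from nonzero vectors $\hb^{(0)}_{(:l)}$, $l=2,\dots,L$. In sweep $t=1,2,\dots$ it computes, for $l=1,\dots,L$ in turn,
\begin{equation}\label{update}
\hb_l^{(t)}=\argmin_{z\in\R^{m_l}}\sum_{i=1}^n\Big(y_i-\big\langle X_i,\ \hb^{(t-1)}_{(:l+1)}\otimes z\otimes\hb^{(t)}_{(l-1:)}\big\rangle\Big)^2 .
\end{equation}
For $t\ge1$, the partial products with superscript $(t)$ are formed from the factors of sweep $t$, and so is the estimate $\hC^{(t)}=\hb_L^{(t)}\otimes\cdots\otimes\hb_1^{(t)}$. The \emph{spectral initialization} takes $\hb^{(0)}_{(:l)}$ to be a top left singular vector of $\mR_l(M)$, where $M=n^{-1}\sum_i y_iX_i$. The initialization error is
\[
\mu=\max_{2\le l\le L}\dist\big(\hb^{(0)}_{(:l)},b_{(:l)}\big).
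\]

\section{Theoretical Analysis}

In this section we state the main theorem with explicit constants. For $0<\delta<1$, call the design \emph{$\delta$-isometric} on a set of tensors if every $T$ in the set satisfies
\[
(1-\delta)\|T\|^2\le\frac1n\sum_{i=1}^n\ip{X_i}{T}^2\le(1+\delta)\|T\|^2 .
\]

\begin{condition}[RIP]\label{rip}
The design is $\delta$-isometric on sums of two products.
\end{condition}

\begin{condition}[RIP for unfoldings]\label{urip}
The design is $\delta$-isometric on the tensors that have an unfolding of rank at most two.
\end{condition}

Condition~\ref{rip} is the assumption of \citet{FY}. The two conditions coincide when $L=2$. In general, Condition~\ref{rip} with constant $\delta/K$ implies Condition~\ref{urip} with constant $\delta$, where $K=2\prod_{l=2}^{L-1}m_l$; see Lemma~\ref{transfer}.

\begin{theorem}\label{main}
In model \eqref{model}, let the $\varepsilon_i$ be independent, with $\mathbb E e^{a\varepsilon_i}\le e^{a^2\sigma^2/2}$ for all real $a$. Let $\delta,c>0$ be small enough that
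\[
\kappa=4(\delta+c)\sqrt{L-1}\le 1/4 .
\]
Assume Condition~\ref{rip} with constant $\delta/K$ or, more generally, Condition~\ref{urip} with constant $\delta$. Run \eqref{update} from the spectral initialization. Outside an event of probability at most $1/n$, if $\|\varepsilon\|\le c\sqrt n\,\lambda/2$, then for all $t\ge1$
\begin{equation}\label{bound}
\dist\big(\hC^{(t)},C\big)\le\sqrt L\,\kappa^t\mu+\frac{3\sigma}{\lambda}\sqrt{\frac{Lm\log(2Lmn)}{n}} .
\end{equation}
\end{theorem}

\begin{remark}
Theorem~\ref{main} contains Theorem~3 of \citet{FY}, whose sub-Gaussian assumption is stated in their Corollary~S1. For $n\ge2$, the right side of \eqref{bound} is at most
\[
c_1\kappa^t\mu+c_2\sqrt{n^{-1}\log n},\qquad c_1=\sqrt L,\quad c_2=3(\sigma/\lambda)\sqrt{Lm\log_2(4Lm)} .
\]
Their noise assumption $\|\varepsilon\|\le c(1-\delta)\lambda/2$ is stronger than ours by a factor $\sqrt n$. Whatever its constant, it implies ours for large $n$, and the remaining $n\ge2$ are covered by enlarging $c_2$, because $\dist\le1$.
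\end{remark}

\begin{remark}
The threshold for Condition~\ref{rip} depends on the factor sizes through $K$, while that for Condition~\ref{urip} depends only on $L$. The reason is that, for $L\ge3$, the spectral starting vectors need not be products. The original proof applies the RIP to tensors built from them, both in its Theorem~S4 and in the first sweep, and Condition~\ref{rip} does not cover such tensors. Theorem~\ref{necessary} shows that no proof can make the threshold for Condition~\ref{rip} independent of the sizes. We do not claim that $K$ is optimal. For a related computational barrier under Gaussian designs, see \citet{LZ}.
\end{remark}

\section{Additional Theorems}

The two results of this section are not used in proving Theorem~\ref{main}. The first recovers the constants in the non-asymptotic Theorem~S2 of \citet{FY}. Let $\tau_0$ be the supremum of $|n^{-1}\sum_i\varepsilon_i\ip{X_i}{u\otimes z\otimes v}|$ over all $l$ and all unit vectors $u,z,v$ of the sizes of $b_{(:l+1)},b_l,b_{(l-1:)}$.

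\begin{theorem}[Non-asymptotic]\label{explicit}
In model \eqref{model}, run \eqref{update} from any starting vectors, and let $\mu>0$ be any upper bound on their error. With $\delta<1/3$, assume Condition~\ref{urip}, or only Condition~\ref{rip} if the starting vectors are products. Put
\[
\nu=\mu+\frac{3\delta}{1-3\delta},\qquad \tau=\frac{\tau_0}{(1-3\delta)\lambda},\qquad \kappa=(1+\nu)^L-(1+2\nu),
\]
and suppose that
\begin{equation}\label{basin}
(1+\nu)^{L-1}-1<\frac{\mu}{\mu+\tau(1+\nu)/\nu}.
\end{equation}
Then $\kappa<1$ and $\dist(\hC^{(t)},C)\le c_1\kappa^t\mu+c_2\tau$ for all $t\ge1$, where
\[
c_1=(L-1)\Big(1+\frac\nu\kappa\Big),\qquad c_2=\frac{(1+\nu)^2}{\nu(1-\kappa)}+1 .
\]
\end{theorem}

The second result shows that the distinction between the two conditions is needed in both theorems.

\begin{theorem}[Dependence on the factor sizes]\label{necessary}
Let $L=3$, $\varepsilon=0$ and $0<\delta<1$. For each statement below there are factor sizes and, for infinitely many $n$, designs satisfying Condition~\ref{rip} with constant $\delta$, for which the statement holds under the spectral initialization:
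\begin{enumerate}
\item[(a)] $\dist(\hC^{(t)},C)=1$ for every $t\ge1$;
\item[(b)] $0<\mu\le1/10$ and $\dist(\hC^{(1)},C)\ge1/2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) rules out any bound that tends to zero as $t,n\to\infty$. In part (b), with $\delta\le1/100$, inequality \eqref{basin} holds, yet $c_1\kappa\mu=2(\kappa+\nu)\mu<0.4$. So the conclusion of Theorem~\ref{explicit} can fail under Condition~\ref{rip} alone.
\end{remark}

\section{Proofs}

Dividing the responses by $\lambda$ changes no angle, so we take $\lambda=1$. Define a symmetric operator $H$, a tensor $W$ and a number $\omega$ by
\[
HT=\frac1n\sum_i\ip{X_i}{T}X_i-T,\qquad W=\frac1n\sum_i\varepsilon_iX_i,\qquad \omega=\|\varepsilon\|\sqrt{\frac{1+\delta}{n}} .
\]
Then $M=C+HC+W$. If the design is $\delta$-isometric on a linear subspace $V$, then
\begin{equation}\label{iso}
|\ip{U}{HT}|\le\delta\|U\|\|T\|,\qquad |\ip{W}{T}|\le\omega\|T\|\qquad(U,T\in V).
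\end{equation}
The first inequality holds because the compression of $H$ to $V$ has its eigenvalues in $[-\delta,\delta]$. The second is the Cauchy--Schwarz inequality.

\subsection{Proof of lemmas}\label{sec:lemmas}

Consider an update of factor $l$ in which the two frozen vectors in \eqref{update} are nonzero, and normalize them to unit vectors $u$ and $v$. The update is a least squares fit over $S=u\otimes\R^{m_l}\otimes v$. Let $P$ be the orthogonal projection onto $S$, and put
\[
\theta=\ip{u\otimes v}{b_{(:l+1)}\otimes b_{(l-1:)}},\qquad s=\sqrt{1-\theta^2},\qquad x=\dist\big(\hb_l^{(t)},b_l\big).
\]
Thus $s$ is the error going into the update and $x$ is the error coming out. In an unfolding that cuts next to mode $l$, the tensor $C$ and all elements of $S$ have rank at most one. So Condition~\ref{urip} always covers $S+\R C$, and Condition~\ref{rip} covers it when $u$ and $v$ are products.

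\begin{lemma}[One update]\label{step}
If the design is $\delta$-isometric on $S+\R C$, then the update is unique and
\[
(1-\delta)(1-s)\,x\le\delta s+\|PW\| .
\]
\end{lemma}

\begin{proof}
The design is injective on $S$, so the fit $T=u\otimes z\otimes v$ is unique. Its normal equation $P\{(I+H)(T-C)-W\}=0$ says that
\[
D:=T-PC=PW-PH(T-C).
\]
Here $PC=\theta\,u\otimes b_l\otimes v$ and $\|C-PC\|=s$. Hence \eqref{iso} gives $\|D\|\le\|PW\|+\delta(\|D\|+s)$. On the other hand, $\|D\|=\|z-\theta b_l\|\ge|\theta|x\ge(1-s)x$.
\end{proof}

Number the updates consecutively by $k=(t-1)L+l$, and let $x_k$ be the error coming out of update $k$.

\begin{lemma}[Iteration]\label{iterate}
Let $\alpha,\tau\ge0$, and suppose that every update with nonzero frozen vectors satisfies $(1-s)x\le\alpha s+\tau$. Let $r$ and $\rho$ satisfy
\[
\mu\le r\le1,\qquad (r+\alpha)\sqrt{L-1}\le\rho,\qquad \rho r+\tau<r .
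\]
Then no computed factor is zero, and for all $k,t\ge1$
\begin{equation}\label{rate}
x_k\le\rho^{\lceil k/(L-1)\rceil}\mu+\frac{\tau}{1-\rho},\qquad
\dist\big(\hC^{(t)},C\big)\le\sqrt L\Big(\rho^t\mu+\frac{\tau}{1-\rho}\Big).
\end{equation}
\end{lemma}

\begin{proof}
As $\rho<1$, the numbers $a_j=\rho^j\mu+\tau/(1-\rho)$ are nonincreasing, and $a_j=\rho a_{j-1}+\tau$. We show by induction on $k$ that $x_k\le\min(r,a_j)$, where $j=\lceil k/(L-1)\rceil$. The starting vectors count as outputs of update $0$, for which the claim holds.

At update $k\ge1$, the tensor $u\otimes v$ is, up to scale, the tensor product of at most $L-1$ earlier outputs, all numbered $k-(L-1)$ or later. By \eqref{sines}, $(r+\alpha)s\le\rho\min(r,a_{j-1})$. Therefore
\[
(1-s)(x_k-r)\le(r+\alpha)s+\tau-r\le\rho r+\tau-r<0 .
\]
So $x_k<r\le1$, and in particular the new factor is nonzero. It follows that
\[
x_k\le(x_k+\alpha)s+\tau\le\rho a_{j-1}+\tau=a_j ,
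\]
which completes the induction. The $L$ updates of sweep $t$ all have $j\ge t$, so \eqref{sines} gives the second bound.
\end{proof}

\begin{lemma}[Initialization]\label{init}
Under Condition~\ref{urip}, the spectral initialization has $\mu\le2(\delta+\omega)$.
\end{lemma}

\begin{proof}
Fix $l$ and write $w=\hb^{(0)}_{(:l)}$. By the Eckart--Young theorem, some $T=w\otimes z$ is closest to $M$ among the tensors whose $l$th unfolding has rank at most one. In particular $\|T-M\|\le\|C-M\|$. Let $Q$ be the orthogonal projection onto the span of $T$ and $C$. By Pythagoras' theorem and \eqref{iso},
\[
\|T-QM\|\le\|C-QM\|=\|Q(HC+W)\|\le\delta+\omega .
\]
Hence $\|T-C\|\le2(\delta+\omega)$. Finally, $\dist(w,b_{(:l)})$ is the Euclidean distance from $C$ to the subspace of all tensors $w\otimes z'$, and this subspace contains $T$.
\end{proof}

\begin{lemma}\label{transfer}
Condition~\ref{rip} with constant $\delta/K$ implies Condition~\ref{urip} with constant $\delta$.
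\end{lemma}

\begin{proof}
Let $\mR_l(T)$ have rank at most two. Fixing the indices of modes $2,\dots,L-1$ gives an $m_L\times m_1$ submatrix of $\mR_l(T)$. The singular value decompositions of these $K/2$ submatrices write $T$ as a sum of at most $K$ mutually orthogonal products $T_j$. Applying \eqref{iso} to the span of each pair gives $|\ip{T}{HT}|\le(\delta/K)(\sum_j\|T_j\|)^2\le\delta\|T\|^2$.
\end{proof}

\subsection{Proof of the main theorem}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{transfer} we may assume Condition~\ref{urip}. Let $P_l$ be the orthogonal projection onto the nonrandom subspace $S_l=b_{(:l+1)}\otimes\R^{m_l}\otimes b_{(l-1:)}$, and put $\xi=\max_l\|P_lW\|$. If $\|\varepsilon\|\le c\sqrt n/2$, then $\xi\le\omega\le c$.

At any update and for any unit vector $z$, the tensor
\[
u\otimes z\otimes v-\theta\,b_{(:l+1)}\otimes z\otimes b_{(l-1:)}
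\]
has norm $s$ and an unfolding of rank at most two. By \eqref{iso}, its inner product with $W$ is at most $cs$, so $\|PW\|\le\xi+cs$. By Lemmas~\ref{step} and~\ref{init}, we can now apply Lemma~\ref{iterate} with
\[
\alpha=\frac{\delta+c}{1-\delta},\qquad \tau=\frac{\xi}{1-\delta},\qquad r=2(\delta+c),\qquad \rho=\kappa .
\]
Indeed, $\delta+c\le1/16$ gives $\alpha\le r\le1$ and $\tau<3r/4$, while $\kappa=2r\sqrt{L-1}\le1/4$. We obtain
\[
\dist\big(\hC^{(t)},C\big)\le\sqrt L\,(\kappa^t\mu+3\xi/2).
\]

Fix an orthonormal basis of each $S_l$. These bases contain at most $Lm$ tensors $E$ in all. Each $\ip{W}{E}$ is sub-Gaussian with variance proxy $\sigma^2n^{-2}\sum_i\ip{X_i}{E}^2\le2\sigma^2/n$, so it exceeds $2\sigma\{\log(2Lmn)/n\}^{1/2}$ in absolute value with probability at most $1/(Lmn)$. Thus $\xi\le2\sigma\{m\log(2Lmn)/n\}^{1/2}$ with probability at least $1-1/n$, which proves \eqref{bound}.
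\end{proof}

\subsection{Proof of the additional theorems}

\begin{proof}[Proof of Theorem~\ref{explicit}]
By \eqref{basin} and Bernoulli's inequality,
\[
(1+\nu)^{L-1}<2,\qquad (L-1)\nu<1,\qquad (L-1)(\nu\mu+\tau)<\mu .
\]
The first inequality gives $\kappa<1$. Since $\|PW\|\le\tau_0$, Lemma~\ref{step} shows that Lemma~\ref{iterate} applies with $\alpha=\delta/(1-\delta)$, $r=\mu$ and $\rho=\nu\sqrt{L-1}$. It remains to compare the constants in \eqref{rate} with $c_1$ and $c_2$.

If $L=2$, then $\rho=\nu$ and $\kappa=\nu^2$, so
\[
\dist\big(\hC^{(t)},C\big)\le x_{2t-1}+x_{2t}\le(1+\nu)\nu^{2t-1}\mu+\frac{2\tau}{1-\nu}\le c_1\kappa^t\mu+c_2\tau .
\]

Let $L\ge3$. We have $\rho<2-\sqrt2$ if $L=3$ and $\rho<1/\sqrt3$ if $L\ge4$. In both cases
\[
\sqrt L/(1-\rho)\le2.5\sqrt L\le L+2\le3+1/\nu\le c_2 .
\]
For the other term, note that $\kappa\ge(L-2)\nu+3\nu^2$, whence $c_1\kappa^t\ge(L-1)^2\nu\kappa^{t-1}$. If $L\ge4$, then $\rho\le\kappa$, so $\sqrt L\rho^t\le\sqrt{L(L-1)}\,\nu\kappa^{t-1}\le c_1\kappa^t$. If $L=3$, then by \eqref{sines} and the first bound in \eqref{rate} it suffices that
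\[
\sqrt3\,\rho^{\lceil(3t-2)/2\rceil}\le4\nu\kappa^{t-1}.
\]
This holds for $t=1,2$ because $\rho=\sqrt2\nu$ and $\kappa\ge\nu$. It passes from $t$ to $t+2$ because $\rho^3\le6\nu^3\le\kappa^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{necessary}]
Give each mode an orthonormal basis $e_0,\dots,e_h$, and put
\[
C=e_0\otimes e_0\otimes e_0,\qquad J=h^{-1/2}\sum_{j=1}^h e_j\otimes e_j .
\]
For tensors $Z,Z'$ orthogonal to $C$, define a positive semidefinite operator $G$ by
\[
\ip{T}{GT}=q(T)=\|T+\ip{Z}{T}C\|^2+\ip{Z'}{T}^2 .
\]
Take as images the $N=(h+1)^3$ columns of $\sqrt N\,G^{1/2}$, each repeated equally often. Then $n$ is any multiple of $N$, the mean squared residual of $T$ is $q(T-C)$, and $M=GC=C+Z$.

Let $T$ be a sum of two products and $z$ a unit vector. Then $|\ip{J\otimes z}{T}|$ and $|\ip{z\otimes J}{T}|$ are at most $\sqrt{2/h}\,\|T\|$, because a matrix $A$ of rank at most two has $|\operatorname{tr}A|\le\sqrt2\|A\|$. Both choices below therefore satisfy Condition~\ref{rip} with constant $\delta$ when $h$ is large.

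(a) Take $Z=J\otimes e_1+e_1\otimes J$ and $Z'=0$. The rows of $\mR_3(M)$ are mutually orthogonal, as are the columns of $\mR_2(M)$. In each case the unique longest one has index $1$ and equals $F=J+h^{-1/2}e_1\otimes e_1$, with $\|F\|^2=1+3/h$. So $\hb^{(0)}_{(:3)}\propto e_1$ and $\hb^{(0)}_{(:2)}\propto F$.

On a subspace $S$ orthogonal to $C$, the loss is $\|T\|^2+(\ip{Z}{T}-1)^2$, with minimizer $PZ/(1+\|PZ\|^2)$. Contracting $Z$ with $F$ in modes $3$ and $2$, or with $e_1$ in any two modes, gives a nonzero multiple of $e_1$. By induction, every update searches a subspace orthogonal to $C$ and returns a nonzero multiple of $e_1$. Hence $\hC^{(t)}$ is orthogonal to $C$ for all $t$.

(b) Take $a=1/10$, $Z=aJ\otimes e_0$ and $Z'=h^{1/4}J\otimes(e_0+e_1)$. Then $M=w\otimes e_0$ with $w=e_0\otimes e_0+aJ$. So $\hb^{(0)}_{(:3)}\propto e_0$, $\hb^{(0)}_{(:2)}\propto w$ and $0<\mu\le a$. With $g=a^2\sqrt h$, the first update minimizes
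\[
q(w\otimes z-C)=(1+a^2)\|z\|^2+2z_0(a^2z_0-1)+(a^2z_0-1)^2+g(z_0+z_1)^2 .
\]
Differentiating in $z_1$ gives $z_1=-gz_0/(1+a^2+g)$. For large $h$ we have $|z_1|\ge0.9|z_0|$, so $\dist(z,e_0)\ge1/2$. The identity in \eqref{sines} then gives $\dist(\hC^{(1)},C)\ge1/2$.
\end{proof}

\end{document}
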